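# PAC Infinite-Time Safety Guarantees with Known Disturbance Support: Tight up to Any Margin for Linear Systems, Impossible for a Quadratic One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether infinite-time safety can be certified from disturbance samples without giving up safety probability. The dynamics, a compact constraint set and the compact support of the i.i.d. disturbance are known, but its law is not. For every system that is affine in the state and the input, with coefficients depending continuously on the disturbance, the answer is yes, up to an arbitrarily small margin in the constraints. One procedure returns a feedback and a stochastic barrier certificate that are valid with confidence $1-\delta$. The certified probability is asymptotically at least the optimal probability, under the true law, of satisfying the constraints with any positive margin. No stability, controllability, invertibility, convexity or density assumption is needed. Without inputs and at a fixed margin, the loss after $M$ samples is $O(M^{-1/2}\ln^2M)$, uniformly in the initial state and with a law-dependent constant, and the exponent $1/2$ is optimal. In contrast, we give a planar quadratic system that can be safe with probability arbitrarily close to one, at initial states where no sound procedure certifies any positive bound. These results are information-theoretic: our procedure solves a robust Bellman equation exactly, and we claim no efficient implementation.

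## 1 Introduction

A stochastic system that operates indefinitely should come with a lower bound on the probability that it never violates its constraints. When the disturbance law is known only through samples, this bound must hold for every law that the samples fail to exclude. Over a fixed horizon, a small error in the law has a small effect. Over an infinite horizon it acts at every step, and it can move the safety probability from nearly one to zero.

Wu, Ong and Xue [1] recently obtained probably approximately correct (PAC) guarantees for this problem when the disturbance support is known. They show that a positive safety probability forces a robust invariant set to exist, and they certify that such a set is reached in finite time. Their bounds are sound, but they need not approach the true probability. Under multiplicative noise, safe trajectories may converge to the invariant set without ever entering it, and then the method certifies nothing outside that set (Example 1). This leaves a basic question: can samples certify the true infinite-time safety probability?

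We answer this question for linear systems, including controller synthesis, and show that the answer changes at degree two. The main step is to prove that a linear system cannot owe its safety with margin to an exact balance in the disturbance law. Safe trajectories of an optimal controller enter a certain linear subspace in finite time. Within that subspace, small deviations from the invariant set can be contained under all nearby laws at once.

Our contributions, all for a known compact support and compact constraints, are these.

1. **Completeness for linear systems.** One sound procedure asymptotically matches the optimal safety probability for any positive margin (Theorem 2). For convex, strictly robustly feasible constraints, it converges to the exact optimum at almost every initial state. A stopping rule turns it into a PAC learner of near-optimal safe controllers (Corollary 1).
2. **A nearly optimal rate for verification.** Without inputs, and for a fixed law and margin, the loss is $O(M^{-1/2}\ln^2M)$ at all initial states simultaneously (Theorem 3). Order $M^{-1/2}$ is unavoidable (Example 1).
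3. **Impossibility at degree two.** For the polynomial systems considered in [1], no sound and complete procedure exists, whatever its computational power (Theorem 4).

### Related Work

**Model-based certification.** Supermartingale barrier certificates bound infinite-time safety probabilities when the law is known [2]. The connection between positive safety probability and invariant sets is due to Tkachev and Abate [3] and, in its robust form, to [1]. We reuse that argument in Lemma 5. Distributionally robust Bellman equations for safety appear in [4,5], and our procedure is of this type. Our contribution is to show that, with a suitable ambiguity set, its infinite-horizon value loses nothing in the limit beyond the margin. Wasserstein balls do not have this property (Example 3).

**Data-driven certification.** PAC guarantees are available for finite-horizon safety [6] and for finite-trace specifications [7]. Recent convergence results assume a given time horizon [8] or a smooth transition density [9]. For finite Markov chains, knowledge of the support yields PAC bounds for unbounded properties [10], while general infinite-horizon objectives admit no uniform sample bound [11]. Ramdas [12] characterizes abstractly which hypotheses about an i.i.d. law can be confirmed sequentially, but this does not tell us for which systems safety is such a hypothesis. Data-driven control under multiplicative noise, as in [13], relies on mean-square stability, which safe systems need not have. We know of no earlier completeness result for infinite-time safety that covers all linear systems.

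**Random linear systems.** Bougerol [14] characterized tightness of random matrix products and stability in probability of uncontrolled linear systems. Bougerol and Picard [15] showed that products tending to zero almost surely do so exponentially. The uncontrolled part of our structural analysis is close to these results. With control, Ranade and Sahai [16] found the stabilizability threshold for scalar systems with a random input gain. We treat controlled systems in any dimension, including laws exactly at such a threshold. Splitting a trajectory into a nominal part and a separately controlled error is borrowed from tube-based control [17].

*Organization.* Section 2 formulates the problem. Section 3 treats linear systems and Section 4 the quadratic obstruction. Section 5 gives examples and Section 6 concludes. The proofs of all numbered lemmas, theorems and the corollary are in Appendix A.

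*Notation.* We write $|\cdot|$ for the maximum norm and $\mathbb B$ for its closed unit ball. For a compact set $Z$ and $r>0$, put $Z_r=Z+r\mathbb B$ and $Z_{-r}=\{z: z+r\mathbb B\subseteq Z\}$. Thus $(Z_{-r})_r\subseteq Z$. A set is *semilinear of size $N$* if it is built from $N$ strict or non-strict affine inequalities, counted with repetition, by $N-1$ binary unions and intersections. We abbreviate upper semicontinuous as usc.

## 2 Preliminaries

*System model.* By a linear system we mean

$$x_{t+1}=f(z_t,d_t):=A(d_t)x_t+B(d_t)u_t+b(d_t),\qquad z_t=(x_t,u_t)\in\mathbb R^n\times\mathbb R^m. \tag{1}$$

The maps $A,B,b$ are known and continuous on a known compact subset $\mathbb D$ of a Euclidean space. The disturbances $d_t$ are i.i.d. with an unknown law $\mu$ whose support is $\mathbb D$. The case $m=0$ is verification, as in [1].

**Definition 1 (Safety Probability).** Given $x_0=x$, a *policy* chooses each $u_t$ as a Borel function of $d_0,\dots,d_{t-1}$. For compact $Z\subseteq\mathbb R^{n+m}$, define

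$$V_{Z,\mu}(x)=\sup_{\text{policies}}\mathrm P_\mu[\,z_t\in Z\text{ for all }t\ge0\,],\qquad V^\circ_{Z,\mu}(x)=\sup_{r>0}V_{Z_{-r},\mu}(x).$$

Thus $V^\circ$ is the optimal probability of safety with an arbitrarily small margin. Example 2 shows that the margin cannot be dropped in general.

**Problem 1 (Sound and Complete PAC Certification).** From the first $M$ terms of an i.i.d. sample from $\mu$, construct a feedback $\kappa_M$ and a function $L_M:\mathbb R^n\to[0,1]$. The following should hold for every law $\mu$ with support $\mathbb D$.

- *$\delta$-soundness.* For each $M$, with probability at least $1-\delta$ over the samples, $\kappa_M$ is safe forever from every $x$ with probability at least $L_M(x)$.
- *Completeness.* Almost surely, $\liminf_M L_M(x)\ge V^\circ_{Z,\mu}(x)$ for every $x$.

A $\delta$-sound procedure solves the problem of [1], with certified set $\{L_M\ge1-\epsilon\}$. Completeness is the additional requirement.

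## 3 PAC Infinite-Time Safety Certification for Linear Systems

We first describe the procedure. We then study the structure of safe trajectories, and use it to establish completeness.

### 3.1 The Certification Procedure

Let $\mathcal G$ be the space of functions on $\mathbb D$ spanned by the constant $1$ and the entries of $A,B,b$. Its dimension $k$ is at most $n(n+m+1)+1$. Let $\mathcal S_N$ consist of the sets built by $N-1$ binary unions and intersections from $N$ sets of the form $\{g\ge0\}$ or $\{g>0\}$, with $g\in\mathcal G$. If $Y\subseteq\mathbb R^n$ is semilinear of size $N$, then $\{d:f(z,d)\in Y\}\in\mathcal S_N$ for every $z$.

Define a pseudometric on laws on $\mathbb D$, and a radius, by

$$\Delta(\nu,\nu')=\sup_{N\ge1}\ \sup_{C\in\mathcal S_N}\frac{|\nu(C)-\nu'(C)|}{\sqrt N},\qquad \eta_M=\sqrt{\frac8M\ln\frac{16(2M+1)^{k+2}}{\delta}}.$$

With $\hat\mu_M$ the empirical law, put

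$$\mathcal P_M=\{\nu:\Delta(\nu,\hat\mu_M)\le\eta_M\},\qquad \mathcal N_\mu(\eta)=\{\nu:\Delta(\nu,\mu)\le\eta\}.$$

**Lemma 1 (Confidence Sets).** *For $\delta\in(0,1)$ and $M\ge1$, with probability at least $1-\delta/(2M+1)^2$ we have $\mu\in\mathcal P_M$, and hence $\mathcal P_M\subseteq\mathcal N_\mu(2\eta_M)$.*

Throughout, $\mathcal P$ denotes a nonempty set of laws on $\mathbb D$, and we write $\mu$ for $\{\mu\}$ in subscripts. For compact $Z$ and Borel $g:\mathbb R^n\to[0,1]$, let

$$(\mathcal T_{Z,\mathcal P}\,g)(x)=\sup_u\ 1_Z(x,u)\inf_{\nu\in\mathcal P}\mathrm E_\nu\, g(f(x,u,d)),\qquad V_{Z,\mathcal P}=\lim_{j\to\infty}\mathcal T^j_{Z,\mathcal P}1 .$$

The next lemma collects standard dynamic programming facts.

**Lemma 2 (Barrier Certificates).**

1. *$V_{Z,\mathcal P}$ is usc and satisfies $V_{Z,\mathcal P}=\mathcal T_{Z,\mathcal P}V_{Z,\mathcal P}$. A Borel feedback $\kappa$ attains the supremum in this equation.*
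2. *If the conditional law of each $d_t$ given the past lies in $\mathcal P$, then $\kappa$ is safe forever with probability at least $V_{Z,\mathcal P}(x_0)$.*
3. *For $\mathcal P=\{\mu\}$, the function $V_{Z,\mathcal P}$ agrees with Definition 1 and $\kappa$ is optimal. For closed $G$, every policy satisfies*
$$\mathrm P_\mu[z_0,\dots,z_{j-1}\in Z,\ x_j\in G]\le(\mathcal T^j_{Z,\mu}1_G)(x_0).$$

**The procedure** returns $L_M=V_{Z,\mathcal P_M}$ and the corresponding feedback $\kappa_M$.

The pseudometric $\Delta$ is chosen so that the following lemma holds even for targets with empty interior.

**Lemma 3 (Finite-Horizon Continuity).** *Let $Y\subseteq\mathbb R^{n+m}$ be compact and semilinear, let $G\subseteq\mathbb R^n$ be closed and semilinear, and fix $j$. Then*
$$\sup_{\mathcal P\subseteq\mathcal N_\mu(\eta)}\big\|\mathcal T^j_{Y,\mathcal P}1_G-\mathcal T^j_{Y,\mu}1_G\big\|_\infty\to0\quad\text{as }\eta\downarrow0 .$$

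### 3.2 From Infinite-Time Safety to Invariant Subspaces

Lemmas 4–6 assume $b=0$. The general case reduces to this one by appending a constant coordinate. Define the risks
$$R^j_{Z,\mathcal P}=1-\mathcal T^j_{Z,\mathcal P}1,\qquad R_{Z,\mathcal P}=1-V_{Z,\mathcal P}.$$
They increase with $j$ and decrease as $Z$ grows.

**Lemma 4 (Superposition).** *For compact $Z,Z'$ and real $a\ne0$,*
$$R^j_{Z+Z',\mathcal P}(x+x')\le R^j_{Z,\mathcal P}(x)+R^j_{Z',\mathcal P}(x'),\qquad R^j_{aZ,\mathcal P}(ax)=R^j_{Z,\mathcal P}(x).$$
*The same relations hold for $R$.*

Now define
$$H=\{x:\lim_{K\to\infty}R_{K\mathbb B,\mu}(x)=0\},\qquad F=\{x:R_{K\mathbb B,\mu}(x)=0\text{ for some }K>0\},$$
and $S_Z=\{x:R_{Z,\mu}(x)=0\}$. From $H$, states and inputs can be kept bounded with probability arbitrarily close to one. From $F$, they can be kept within a fixed bound with certainty. The procedure does not need to know these sets.

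**Lemma 5 (Structure of Safe Trajectories).** *The sets $F\subseteq H$ are linear subspaces. There is $c\in(0,1]$ such that the following hold for every compact $Z$, under the optimal feedback $\kappa$ for $(Z,\mu)$.*

1. *$S_Z$ is a compact subset of $F$, and $R_{Z,\mathcal P}=0$ on $S_Z$ for every $\mathcal P$.*
2. *If $R_{Z,\mu}(x)<c$, then $f(x,\kappa(x),d)\in H$ for all $d\in\mathbb D$.*
3. *Almost surely on the event of safety, $x_t\in H$ for all large $t$, and $\operatorname{dist}(x_t,S_Z)\to0$.*

The definition of $H$ involves a single law and no rate. The next lemma supplies both a rate and robustness to changes in the law.

**Lemma 6 (Robust Containment).** *There are $\eta_0,\ell_0,\alpha>0$ such that, for all $\mathcal P\subseteq\mathcal N_\mu(\eta_0)$, $e\in H$ and $\ell>0$,*
$$R_{\ell\mathbb B,\mathcal P}(e)\le(\ell_0|e|/\ell)^\alpha .$$

These lemmas identify the right target for a finite-horizon reach-avoid problem: a small neighborhood of $S_Z$ *inside $H$*. Safe trajectories reach it, and from there the risk is small under all nearby laws. We now allow general $b$ again.

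**Theorem 1 (Robustness of Infinite-Time Safety).** *Consider system (1), a law $\mu$ with support $\mathbb D$, a compact set $Z$ and $r>0$.*

1. *For every $x$ and $\epsilon>0$ there is $\eta>0$ such that $V_{Z_r,\mathcal P}(x)\ge V_{Z,\mu}(x)-\epsilon$ for all $\mathcal P\subseteq\mathcal N_\mu(\eta)$.*
2. *If $m=0$, there is $C$ such that, for all $x$, $\eta\in(0,1/2]$ and $\mathcal P\subseteq\mathcal N_\mu(\eta)$,*
$$V_{Z_r,\mathcal P}(x)\ge V_{Z,\mu}(x)-C\eta\ln^{3/2}(1/\eta).$$

### 3.3 Completeness and Sample Complexity

**Theorem 2 (Sound and Complete PAC Guarantee).** *Consider system (1), a law $\mu$ with support $\mathbb D$, a compact set $Z$ and $\delta\in(0,1)$.*

1. *With probability at least $1-\delta$, simultaneously for all $M$ and $x$, the feedback $\kappa_M$ is safe forever from $x$ with probability at least $L_M(x)$.*
2. *Almost surely, for all $x$,*
$$V^\circ_{Z,\mu}(x)\le\liminf_{M}L_M(x)\le\limsup_{M}L_M(x)\le V_{Z,\mu}(x).$$
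3. *Suppose that $Z$ is convex and strictly robustly feasible: for some $r>0$ and some initial state, a policy keeps $z_t\in Z_{-r}$ forever under every disturbance sequence. Then, almost surely, $L_M(x)\to V_{Z,\mu}(x)$ for Lebesgue-almost every $x$.*

In case 3, the part of $\{V_{Z,\mu}>1-\epsilon\}$ missed by the certified set $\{L_M\ge1-\epsilon\}$ has volume tending to zero. The data also reveal when enough samples have been drawn.

**Corollary 1 (PAC Learning of Safe Controllers).** *In the setting of Theorem 2, fix $x$ and $r,\epsilon>0$. Stop at the first $M$ for which*
$$L_M(x)\ge\sup_{\nu\in\mathcal P_M}V_{Z_{-r},\nu}(x)-\epsilon .$$
*This rule stops almost surely. With probability at least $1-\delta$, the returned feedback is safe forever from $x$ with probability at least $V_{Z_{-r},\mu}(x)-\epsilon$.*

*Moreover, fix a law $\lambda$ with support $\mathbb D$ and $a\in(0,1)$. There is a single $M_0$ such that, for every $\mu$ with density $a\le d\mu/d\lambda\le1/a$, the rule stops by time $M_0$ with probability at least $1-\delta$.*

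**Theorem 3 (Rate for Verification).** *In the setting of Theorem 2, let $m=0$ and $r>0$. There is a constant $C$, depending only on the system, $Z$, $\mu$ and $r$, with the following property. With probability at least $1-\delta$, for all $x$ and all $M$ with $\eta_M\le1/4$,*
$$V_{Z_{-r},\mu}(x)-C\eta_M\ln^{3/2}(1/\eta_M)\le L_M(x)\le V_{Z,\mu}(x).$$
*For fixed $\delta$, the loss is $O(M^{-1/2}\ln^2M)$.*

*Remark 1.* Soundness, completeness and the rate extend to uncontrolled polynomial systems whose iterates have bounded degree in the initial state. The coordinates of all iterates span a finite-dimensional space that is closed under composition with each $f(\cdot,d)$. Choose a basis $\Psi$ beginning with the state coordinates. Then $\Psi(f(x,d))=A(d)\Psi(x)$ with $A$ continuous. Apply the procedure to this linear system, with the product of $Z$ and a sufficiently large cube as constraint set.

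## 4 Impossibility for a Quadratic System

Consider the two-species model

$$w_{t+1}=d_tw_t(1-w_t),\qquad y_{t+1}=1.05\,y_t(1-w_t), \tag{2}$$

with $\mathbb D=[0,3]$ and $Z=\{(w,y):w^2+y^2\le4\}$. It is quadratic in the state and satisfies the assumptions of [1].

**Theorem 4 (Safety That Cannot Be Certified).** *Consider system (2) and initial states $x^a=(1/2,a)$ with $0<a<1$. Let $\mu$ have support $\mathbb D$.*

1. *If $\mathrm E_\mu\ln d>\ln1.05$, as for the uniform law, then $V_{Z_{-1/4},\mu}(x^a)\to1$ as $a\downarrow0$.*
2. *Every measurable $\delta$-sound procedure, randomized or not, satisfies $\mathrm P_\mu[L_M(x^a)>0]\le\delta$ for all $M$, $a$ and $\mu$.*

*Statement 2 remains true if both soundness and the conclusion are restricted to laws with a density that is bounded and bounded away from zero.*

At these states, no sound procedure does better than ignoring the data and accepting with probability $\delta$. The failure occurs at every law satisfying the inequality in statement 1, so it is not confined to a critical parameter value. The proof uses the contamination argument of Bahadur and Savage [18].

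## 5 Illustrative Examples

**Example 1 (An unreachable invariant set, and the optimal rate).** Let $x_{t+1}=d_tx_t$, with $\mathbb D=\{1/2,2\}$, $Z=[-3/2,3/2]$ and $p=\mu(\{2\})\in(0,1/2)$. The only nonempty robust invariant subset of $Z$ is $\{0\}$, and no other state reaches it. The decomposition of [1] therefore certifies nothing at $x\neq0$. By the gambler's ruin formula,
$$V_{Z,\mu}(1)=V_{Z_{-1/2},\mu}(1)=1-\frac p{1-p},$$
and Theorem 3 certifies this value up to $O(M^{-1/2}\ln^2M)$. For $p=1/4$ the value is $2/3$, although the system is mean-square unstable.

Let $\epsilon,\delta\in(0,1/4)$. Suppose that a $\delta$-sound procedure returns $L_M(1)\ge2/3-\epsilon$ with probability at least $1/2$ when $p=1/4$. For $p=1/4+\epsilon$ this claim is false, so it is made with probability at most $\delta$. The relative entropy of the first law with respect to the second is at most $16\epsilon^2/3$. The data-processing inequality gives
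$$M\ge\frac{3}{32\epsilon^2}\ln\frac1{4\delta}.$$

**Example 2 (The margin is necessary).** Let $(x_1,x_2)\mapsto(d,x_2/2)$, with $\mu$ uniform on $\mathbb D=[0,1]$ and $Z=\{x\in[0,1]^2:x_1+x_2\le1\}$. For $x\in Z$,
$$V_{Z,\mu}(x)=\prod_{t\ge1}(1-2^{-t}x_2)\ge1-x_2 .$$
An arbitrarily small atom at $d=1$ makes the safety probability zero whenever $x_2>0$. As in the proof of Theorem 4, a $\delta$-sound procedure certifies a positive bound at such a state with probability at most $\delta$. Thus $V^\circ$ cannot be replaced by $V$ in Problem 1, and strict feasibility cannot be removed from Theorem 2(3).

**Example 3 (Wasserstein balls are incomplete).** Let $(x_1,x_2)\mapsto(0,2x_2+dx_1)$, with $\mathbb D=[0,1]$ and $Z=2\mathbb B$. At $x=(1,0)$ we have $V^\circ_{Z,\mu}=V_{Z,\mu}=\mu(\{0\})$, and $L_M(x)$ converges to this value. Every Wasserstein ball of positive radius contains an atomless law, so a certificate valid on such a ball gives zero. Here $H=\{0\}$, and safety depends on hitting this subspace exactly.

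## 6 Conclusion

For linear systems with a known compact disturbance support, samples suffice to attain and certify the optimal infinite-time safety probability, up to any margin. Verification at a fixed margin achieves the rate of estimating a coin's bias, up to logarithms and an instance-dependent constant. For quadratic systems, certification can be impossible. We leave open a rate for controlled systems and a tractable approximation of the robust Bellman equation that preserves completeness.

## Appendix A. Proofs

We repeatedly use the following property: for a constant $\beta\ge0$, $g\le g'+\beta$ implies $\mathcal Tg\le\mathcal Tg'+\beta$. In particular, each operator $\mathcal T$ is monotone and nonexpansive in the supremum norm.

### A.1 Proof of Lemma 1

The Vapnik–Chervonenkis inequality [19] states that, if a class of sets has at most $s$ traces on any $2M$ points and $M\tau^2\ge2$, then
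$$\mathrm P\Big[\sup_C|\hat\mu_M(C)-\mu(C)|>\tau\Big]\le4s\,e^{-M\tau^2/8}.$$
For $\mathcal S_N$ the supremum is measurable. Indeed, each indicator is a pointwise limit of indicators from a countable subclass, obtained by approximating the defining functions from above or below.

The class $\{\{g\ge0\}:g\in\mathcal G\}$ has VC dimension at most $k$, and hence at most $(2M+1)^k$ traces [20, Chapter 13]. The same bound holds for the complementary class with strict inequalities. There are at most $8^{N-1}$ formula shapes with $N$ leaves. So $\mathcal S_N$ has at most $\frac18\big(16(2M+1)^k\big)^N$ traces.

With $\tau=\sqrt N\eta_M$, the failure probability for $\mathcal S_N$ is at most $q^N/2$, where $q=\delta/(2M+1)^2\le1/9$. The sum over $N$ is at most $q$. The inclusion follows from the triangle inequality. ∎

### A.2 Proof of Lemma 2

The case $Z=\emptyset$ is trivial. Otherwise, restrict $u$ to the compact projection of $Z$.

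If $g$ is usc, the reverse Fatou lemma shows that $z\mapsto\mathrm E_\nu g(f(z,d))$ is usc. Taking an infimum over $\nu$, multiplying by $1_Z$ and maximizing over a compact set all preserve this property. Hence the functions $\mathcal T^j1$ are usc and decrease to a usc limit $V$.

Decreasing limits commute with expectations, with infima, and with maxima of usc functions over a compact set. Thus $V=\mathcal TV$. A jointly usc function has a Borel maximizer over a compact set of inputs [21, Proposition 7.33]. This proves statement 1.

Under the hypothesis of statement 2, the process
$$\xi_t=V(x_t)\prod_{s<t}1_Z(z_s) \tag{3}$$
is a submartingale. Therefore $V(x_0)\le\mathrm E\xi_t\le\mathrm P[z_0,\dots,z_{t-1}\in Z]$. Let $t\to\infty$.

The inequality in statement 3 follows by induction on $j$, conditioning on $d_0$. With $G=\mathbb R^n$, it shows that no policy exceeds $V$. By statement 2, $\kappa$ attains $V$. ∎

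### A.3 Proof of Lemma 3

Call a function a *step function* if it takes finitely many values in $[0,1]$, each on a semilinear set. Let $\mathcal C$ be the uniform closure of the step functions on $\mathbb R^n$. Put
$$\omega_g(\eta)=\sup_z\ \sup_{\nu\in\mathcal N_\mu(\eta)}\big|\mathrm E_\nu g(f(z,d))-\mathrm E_\mu g(f(z,d))\big|.$$
For a step function, the definition of $\Delta$ gives $\omega_g(\eta)\le C_g\eta$. Hence $\omega_g(\eta)\to0$ as $\eta\downarrow0$ for every $g\in\mathcal C$.

We claim that $\mathcal T_{Y,\mu}$ maps $\mathcal C$ into itself. Let $g$ be a step function and let $\nu$ be finitely supported. Then $z\mapsto1_Y(z)\mathrm E_\nu g(f(z,d))$ is a step function. So is $\mathcal T_{Y,\nu}g$, because its superlevel sets are projections of semilinear sets, which are semilinear by Fourier–Motzkin elimination.

Lemma 1 provides finitely supported laws $\nu$ with $\Delta(\nu,\mu)\to0$. Along these, $\mathcal T_{Y,\nu}g\to\mathcal T_{Y,\mu}g$ uniformly, so $\mathcal T_{Y,\mu}g\in\mathcal C$. Nonexpansiveness extends this to all $g\in\mathcal C$.

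Thus $g_i=\mathcal T^i_{Y,\mu}1_G\in\mathcal C$ for every $i$. By nonexpansiveness and telescoping, the quantity in the lemma is at most $\sum_{i<j}\omega_{g_i}(\eta)$, which tends to zero. ∎

### A.4 Proof of Lemma 4

Scaling follows by induction from $f(az,d)=af(z,d)$.

For the inequality, suppose that usc functions with values in $[0,1]$ satisfy $g''(x+x')\ge g(x)+g'(x')-1$ for all $x,x'$. We show that
$$(\mathcal T_{Z+Z',\mathcal P}\,g'')(x+x')\ge(\mathcal T_{Z,\mathcal P}\,g)(x)+(\mathcal T_{Z',\mathcal P}\,g')(x')-1 .$$
If one of the first two terms on the right vanishes, the right side is nonpositive. Otherwise, take maximizers $z=(x,u)\in Z$ and $z'=(x',u')\in Z'$. Then $z+z'\in Z+Z'$, and for each $\nu\in\mathcal P$ linearity gives
$$\mathrm E_\nu g''(f(z+z',d))\ge\mathrm E_\nu g(f(z,d))+\mathrm E_\nu g'(f(z',d))-1 .$$
Taking infima proves the claim. Induct from $g=g'=g''=1$, and let $j\to\infty$ for $R$. ∎

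### A.5 Proof of Lemma 5

Let $h(x)=\lim_{K\to\infty}R_{K\mathbb B,\mu}(x)$. This function is Borel, and $h\le R_{Z,\mu}$ for every compact $Z$. By Lemma 4 and $h(0)=0$,
$$h(x+x')\le h(x)+h(x'),\qquad h(ax)\le h(x)\quad(a\in\mathbb R). \tag{4}$$
Hence $H=\{h=0\}$ is a subspace. Lemma 4 shows in the same way that $F\subseteq H$ is a subspace.

*Statement 1.* The set $S_Z$ is closed because $V_{Z,\mu}$ is usc. It lies in the projection of $Z$, and it lies in $F$ because $Z$ is bounded. For $x\in S_Z$, the Bellman equation gives $(x,\kappa(x))\in Z$ and $f(x,\kappa(x),d)\in S_Z$ for $\mu$-almost every $d$. The set of such $d$ is closed, so by full support it equals $\mathbb D$. Induction now gives $\mathcal T^j_{Z,\mathcal P}1=1$ on $S_Z$ for every $\mathcal P$.

*Statement 2.* The function $\hat h(z)=\mathrm E_\mu h(f(z,d))$ satisfies (4) on $\mathbb R^{n+m}$. The subspaces
$$U_\epsilon=\operatorname{span}\{z:\hat h(z)<\epsilon\}$$
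shrink as $\epsilon\downarrow0$. By finite dimension, there is $c\in(0,1]$ with $U_\epsilon=U_c$ for all $\epsilon\in(0,c]$.

Suppose that $\hat h(z)<c$. For every $\epsilon\in(0,c]$, the vector $z$ is then a linear combination of at most $n+m$ vectors with $\hat h<\epsilon$. So $\hat h(z)\le(n+m)\epsilon$, and therefore $\hat h(z)=0$. This means that $f(z,d)\in H$ almost surely, and hence for all $d\in\mathbb D$.

If $R_{Z,\mu}(x)<c$, then $z=(x,\kappa(x))\in Z$, and
$$\hat h(z)\le\mathrm E_\mu R_{Z,\mu}(f(z,d))=R_{Z,\mu}(x)<c .$$
This proves statement 2.

*Statement 3.* Under $\kappa$ and $\mu$, the variable $\xi_t$ in (3) is the conditional probability of safety given $d_0,\dots,d_{t-1}$. By Lévy's zero–one law, $R_{Z,\mu}(x_t)\to0$ almost surely on the event of safety. Statement 2 then gives $x_t\in H$ for large $t$. The states are bounded, and lower semicontinuity of $R_{Z,\mu}$ places all their limit points in $S_Z$. ∎

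We record one consequence. Apply statement 1 and Lemma 4 to a basis of $F$. This gives $K_F\ge1$ such that, for every $\mathcal P$ and $\ell>0$,
$$R_{\ell\mathbb B,\mathcal P}(y)=0\quad\text{whenever }y\in F\text{ and }K_F|y|\le\ell. \tag{5}$$

### A.6 Proof of Lemma 6

**Step 1: choice of constants.** Choose $e_1,\dots,e_n\in H$, some possibly zero, such that each $e\in H\cap\mathbb B$ equals $\sum_ia_ie_i$ with $|a_i|\le1$. Choose $K>0$ such that
$$R_{(K/n)\mathbb B,\mu}(e_i)\le\frac c{8n}\quad\text{for all }i .$$
The set $\hat H=\{z:f(z,d)\in H\text{ for all }d\in\mathbb D\}$ is a subspace, so $Y=\hat H\cap K\mathbb B$ is a polytope. Choose $\Lambda\ge2$ with $f(Y,\mathbb D)\subseteq H\cap\Lambda\mathbb B$. Define $\alpha>0$, $\theta\in(0,1/2)$ and $\ell_0$ by
$$\Lambda^\alpha=\tfrac32,\qquad(2\theta)^\alpha=\tfrac12,\qquad\ell_0=\max\{K,\,2K_F(\Lambda+1)\}.$$
Let $G=F+\theta\mathbb B$, a closed polyhedron.

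**Step 2: a finite-horizon contraction toward $F$.** From each $e_i$, run the optimal feedback for $((K/n)\mathbb B,\mu)$. Use the same disturbances for all $i$, and denote the trajectories by $z^i_t=(x^i_t,u^i_t)$.

With $\xi^i_t$ as in (3), each $1-\xi^i_t$ is a nonnegative martingale of mean at most $c/(8n)$. By Ville's inequality and a union bound, with probability at least $7/8$ we have $1-\xi^i_t<c$ for all $i$ and $t$. On this event, every trajectory is safe and its risk stays below $c$. By Lemma 5, almost surely on this event, $z^i_t\in\hat H\cap(K/n)\mathbb B$ for all $t$ and $\operatorname{dist}(x^i_t,F)\to0$.

Choose $T\ge1$ such that, with probability at least $3/4$, this event occurs and $\operatorname{dist}(x^i_T,F)\le\theta/n$ for all $i$. The combination $\sum_ia_iz^i_t$ is the trajectory of a policy from $e=\sum_ia_ie_i$. With probability at least $3/4$, it stays in $Y$ and its state at time $T$ lies in $G$. By Lemma 2(3), $\mathcal T^T_{Y,\mu}1_G\ge3/4$ on $H\cap\mathbb B$.

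By Lemma 3 there is $\eta_0>0$ such that, for all $\mathcal P\subseteq\mathcal N_\mu(\eta_0)$, the functions $g_i=\mathcal T^i_{Y,\mathcal P}1_G$ satisfy
$$g_T\ge\tfrac12\quad\text{on }H\cap\mathbb B. \tag{6}$$

**Step 3: iteration over scales.** Fix such a $\mathcal P$ and omit it from the notation. We prove by induction on $j$ that
$$R^j_{\ell\mathbb B}(e)\le(\ell_0|e|/\ell)^\alpha\quad\text{for all }e\in H,\ \ell>0. \tag{7}$$
This is trivial for $j=0$ or $e=0$. Assume (7) for $j$. To prove it for $j+1$, we may take $|e|=1$ by scaling. We may also take $\ell\ge\ell_0$, since otherwise the right side exceeds one. Put $s=(\ell_0/\ell)^\alpha$.

Let $x\in H\cap\Lambda\mathbb B$. By (7), $R^j_{\ell\mathbb B}(x)\le3s/2$. If also $x\in G$, write $x=y+e'$ with $y\in F$ and $|e'|\le\theta$. Then $e'\in H$ and $K_F|y|\le\ell/2$. Lemma 4, (5) and (7) give
$$R^j_{\ell\mathbb B}(x)\le R^j_{(\ell/2)\mathbb B}(y)+R^j_{(\ell/2)\mathbb B}(e')\le0+(2\theta)^\alpha s=s/2 .$$
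This proves the case $i=0$ of
$$R^j_{\ell\mathbb B}\le s\big(\tfrac32-g_i\big)\quad\text{on }H\cap\Lambda\mathbb B. \tag{8}$$

Assume (8) for $i$, and let $x\in H\cap\Lambda\mathbb B$. If $g_{i+1}(x)=0$, the bound $3s/2$ already gives (8) for $i+1$ at $x$. Otherwise, take a maximizer $z=(x,u)\in Y\subseteq\ell\mathbb B$ for $g_{i+1}(x)$. All its successors lie in $H\cap\Lambda\mathbb B$, so
$$R^j_{\ell\mathbb B}(x)\le R^{j+1}_{\ell\mathbb B}(x)\le\sup_{\nu\in\mathcal P}\mathrm E_\nu R^j_{\ell\mathbb B}(f(z,d))\le s\big(\tfrac32-g_{i+1}(x)\big). \tag{9}$$
Thus (8) holds for every $i$.

Now apply (9) with $x=e$ and $i+1=T$. By (6), $R^{j+1}_{\ell\mathbb B}(e)\le s$. This completes the induction, and the lemma follows as $j\to\infty$. ∎

### A.7 Proof of Theorem 1

Append a state coordinate that never changes, and require it to equal $1$ in $Z$. The system becomes homogeneous. On the slice where this coordinate equals $1$, neither $V_{Z,\mu}$ nor $V_{Z_r,\mathcal P}$ changes, and $\mathcal G$ is the same. We may therefore assume $b=0$. We may also assume $S_Z\ne\emptyset$, since otherwise $V_{Z,\mu}\equiv0$ by Lemma 5(3).

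**The target.** Choose a finite union $Y$ of closed cubes with $Z\subseteq Y\subseteq Z_r$. Put $r_1=r/(4K_F)$, and choose a finite set $S'\subseteq S_Z$ with $S_Z\subseteq S'+(r_1/2)\mathbb B$. For $0<\rho\le r_1$, define
$$G_\rho=H\cap(F+\rho\mathbb B)\cap(S'+r_1\mathbb B).$$
This set is closed and semilinear. Its size can be taken independent of $\rho$, since $F+\rho\mathbb B=\rho(F+\mathbb B)$.

Because $S'\subseteq F\subseteq H$, each point of $G_\rho$ can be written as $s+y+e$, where
$$s\in S',\qquad y\in F,\ |y|\le2r_1,\qquad e\in H,\ |e|\le\rho .$$
Let $\mathcal P\subseteq\mathcal N_\mu(\eta_0)$ and $W=V_{Z_r,\mathcal P}$. Apply Lemma 4 to $Z_r=Z+\frac r2\mathbb B+\frac r2\mathbb B$, and bound the three risks by Lemma 5(1), (5) and Lemma 6. This gives
$$W\ge1_{G_\rho}-\beta_\rho,\qquad\beta_\rho=(2\ell_0\rho/r)^\alpha. \tag{10}$$

**Statement 1.** Choose $\rho$ with $\beta_\rho\le\epsilon/3$. By Lemma 5(3), almost every safe trajectory of the optimal feedback eventually stays in $G_\rho$. By Lemma 2(3), there is $T$ such that
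$$(\mathcal T^T_{Y,\mu}1_{G_\rho})(x)\ge V_{Z,\mu}(x)-\epsilon/3 .$$
The Bellman equation and (10) give
$$W=\mathcal T^T_{Z_r,\mathcal P}W\ge\mathcal T^T_{Y,\mathcal P}W\ge\mathcal T^T_{Y,\mathcal P}1_{G_\rho}-\epsilon/3 .$$
By Lemma 3, replacing $\mathcal P$ with $\mu$ on the right costs at most $\epsilon/3$ when $\eta$ is small enough. This proves statement 1.

**Statement 2.** Now $m=0$. Put $\Pi_t=A(d_{t-1})\cdots A(d_0)$. Every $A(d)$ preserves $H$, by Lemma 5(2) applied to a large ball. It also preserves $F$, which is the union of the invariant sets $S_{K\mathbb B}$.

We prove three bounds of the form $C_1e^{-\gamma t}$ under $\mu$, with $C_1$ and $\gamma>0$ independent of the initial state.

*(a) Entering $H$.* Consider the maps induced by $\Pi_t$ on $\mathbb R^n/H$. Let $q$ be the least rank that any of them has with positive probability, say at time $t_0\ge1$ with probability $p$. Almost surely all their ranks are at least $q$. The rank of a product is at most the rank of any factor. Splitting into independent blocks of length $t_0$, the rank at time $t$ therefore exceeds $q$ with probability at most $(1-p)^{\lfloor t/t_0\rfloor}$.

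The kernels are nested, so almost surely they stop growing once the rank equals $q$. After that time no trajectory enters $H$ from outside. By Lemma 5(3),
$$\mathrm P_\mu[\text{safe forever},\ x_t\notin H]\le C_1e^{-\gamma t}.$$

*(b) Approaching $F$.* Let $a_t$ be the operator norm of $\Pi_t$ on $H/F$, where the norm of a class is its distance to $F$. We claim that
$$\mathrm P_\mu\Big[\sup_{s\ge t}a_s>e^{-\gamma t}\Big]\le C_1e^{-\gamma t}.$$
This is trivial if $H=F$. Otherwise, trajectories from $H$ are almost surely bounded, so they approach $F$ by Lemma 5(3) applied to balls of integer radius. Using a basis of $H$, we get $a_t\to0$ almost surely. Exponential decay is then essentially the fact from [15]; we include a proof.

Choose $K'\ge2$ with $\mathrm P[\sup_ta_t\le K']\ge7/8$. Let $\Lambda'\ge1$ be a deterministic bound on $a_1$, and define $\alpha'$ by $(K'\Lambda')^{\alpha'}=3/2$. Choose $T\geq1$ with
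$$\mathrm P\big[\sup_ta_t\le K',\ a_T^{\alpha'}\le\tfrac12\big]\ge\tfrac34 .$$
The stopping time $\tau=\min\{T,\inf\{t\ge1:a_t>K'\}\}$ satisfies $a_\tau\le K'\Lambda'$. Hence $\mathrm Ea_\tau^{\alpha'}\le\frac34\cdot\frac12+\frac14\cdot\frac32=\frac34$. Submultiplicativity and the strong Markov property give
$$\mathrm Ea_t^{\alpha'}\le\tfrac34\max_{t-T\le s<t}\mathrm Ea_s^{\alpha'}\qquad(t\ge T).$$
These moments therefore decay exponentially. Markov's inequality and a union bound prove the claim for small enough $\gamma$.

*(c) Approaching $S_Z$.* The compact set $Q=\{x\in Z:\operatorname{dist}(x,S_Z)\ge r_1/2\}$ is covered by the increasing open sets $\{R^j_{Z,\mu}>1/j\}$, and hence by one of them. For that $j$, the Markov property gives
$$\mathrm P_\mu[x_s\in Q\text{ for all }s\in[2t,3t]]\le(1-1/j)^{\lfloor t/j\rfloor}\le C_1e^{-\gamma t}.$$

*Combining the bounds.* Let $Z\subseteq K_Z\mathbb B$ with $K_Z>0$. Take $t$ large enough that $\rho=K_Ze^{-\gamma t}\le r_1$, and write $G=G_\rho$. Define
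$$g_j(x)=\mathrm P_\mu[\,\exists s\le j:\ x_s\in G\text{ and }x_0,\dots,x_{s-1}\in Y\,].$$
Apply (a), then (b) to the products starting at time $t$, and then (c). Outside an event of probability $3C_1e^{-\gamma t}$, a safe trajectory visits $G$ during $[2t,3t]$. Thus
$$g_{3t}\ge V_{Z,\mu}-3C_1e^{-\gamma t}. \tag{11}$$

For a fixed disturbance sequence, the initial states for which the event defining $g_j$ occurs form the set
$$G\cup\big(Y\cap(\Pi_1^{-1}G\cup(\Pi_1^{-1}Y\cap\cdots))\big),$$
where the expression ends with $\Pi_j^{-1}G$. This set is semilinear of size at most $N_0(j+1)$, with $N_0$ independent of $t$. So $g_j$ is an average of indicators of such sets. By Fubini's theorem, for $j\le3t$, $\nu\in\mathcal N_\mu(\eta)$ and all $x$,
$$\big|\mathrm E_\nu g_j(A(d)x)-\mathrm E_\mu g_j(A(d)x)\big|\le\sigma:=\eta\sqrt{N_0(3t+1)} .$$

Let $\eta\le\eta_0$ and $\mathcal P\subseteq\mathcal N_\mu(\eta)$. We claim that $W\ge g_j-\beta_\rho-j\sigma$ for $j\le3t$. For $j=0$, and on $G$ for every $j$, this is (10). Outside $Y\cup G$ we have $g_j=0$. For $x\in Y\setminus G$, the induction step is
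$$W(x)=\inf_{\nu\in\mathcal P}\mathrm E_\nu W(A(d)x)\ge\mathrm E_\mu g_j(A(d)x)-\beta_\rho-(j+1)\sigma=g_{j+1}(x)-\beta_\rho-(j+1)\sigma .$$

Together with (11), this gives
$$W\ge V_{Z,\mu}-3C_1e^{-\gamma t}-\beta_\rho-3t\sigma .$$
Take $t=\lceil C_2\ln(1/\eta)\rceil$, with $C_2$ so large that the first two error terms are $O(\eta)$. The third is $O(\eta\ln^{3/2}(1/\eta))$. This proves statement 2 for small $\eta$. Enlarging $C$ covers the remaining $\eta\le1/2$. ∎

### A.8 Proofs of Theorems 2 and 3

By Lemma 1 and $\sum_{M\ge1}(2M+1)^{-2}<1$, with probability at least $1-\delta$ the inclusions
$$\mu\in\mathcal P_M\subseteq\mathcal N_\mu(2\eta_M) \tag{12}$$
hold for all $M$. By the Borel–Cantelli lemma, almost surely they hold for all large $M$.

Under (12), Lemma 2(2) gives Theorem 2(1) and the bound $L_M\le V_{Z,\mu}$. Now apply Theorem 1 to $Z_{-r}$, and use $(Z_{-r})_r\subseteq Z$ and $\eta_M\to0$. Its first statement gives the lower bound in Theorem 2(2). Its second statement gives Theorem 3.

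For Theorem 2(3), let $s$ be the strictly feasible initial state, with margin $r$. For $\theta\in(0,1)$, convexity gives
$$\theta Z+(1-\theta)Z_{-r}\subseteq Z_{-(1-\theta)r}.$$
Convex combinations of trajectories of (1) with the same disturbances are again trajectories. Therefore
$$V^\circ_{Z,\mu}(s+\theta(x-s))\ge V_{Z,\mu}(x).$$
On any ray $x(a)=s+av$, it follows for $0<a<a'$ that
$$V_{Z,\mu}(x(a'))\le V^\circ_{Z,\mu}(x(a))\le V_{Z,\mu}(x(a)).$$
The open intervals between $V^\circ_{Z,\mu}(x(a))$ and $V_{Z,\mu}(x(a))$ are thus pairwise disjoint, so only countably many are nonempty. Both functions are Borel. Integration in polar coordinates shows that they agree almost everywhere, and Theorem 2(2) applies. ∎

### A.9 Proof of Corollary 1

Choose a compact semilinear set $Y$ with $Z_{-r}\subseteq Y\subseteq Z_{-r/2}$. Choose $j$ with $(\mathcal T^j_{Y,\mu}1)(x)\le V_{Y,\mu}(x)+\epsilon/3$. By Lemma 3 and Theorem 1(1), there is $\eta(\mu)>0$ such that, whenever $\nu\in\mathcal P\subseteq\mathcal N_\mu(\eta(\mu))$,
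$$V_{Z_{-r},\nu}(x)\le(\mathcal T^j_{Y,\nu}1)(x)\le V_{Y,\mu}(x)+\tfrac23\epsilon\le V_{Z,\mathcal P}(x)+\epsilon .$$
So the stopping condition holds as soon as $\mathcal P_M\subseteq\mathcal N_\mu(\eta(\mu))$, which eventually happens almost surely. The guarantee for the returned feedback holds on the event that (12) is true for all $M$.

For the last assertion, we show that the given class of laws is compact for $\Delta$. The symmetric difference of two sets in $\mathcal S_N$ belongs to $\mathcal S_{4N}$. If the two sets have the same trace on the support of a finitely supported law $\nu$, this difference has $\lambda$-measure at most $2\sqrt N\Delta(\nu,\lambda)$. By Lemma 1 this can be made arbitrarily small, so $\mathcal S_N$ is totally bounded in $L^1(\lambda)$.

Every sequence of densities with values in $[a,1/a]$ has a weak-* convergent subsequence, whose limit is a density with the same bounds. By total boundedness and the upper density bound, the corresponding laws converge uniformly on each $\mathcal S_N$. Since $N^{-1/2}\to0$, they converge in $\Delta$.

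Cover the class by finitely many open balls with centers $\mu_i$ and radii $\eta(\mu_i)/2$. Choose $M_0$ with $2\eta_{M_0}\le\min_i\eta(\mu_i)/2$. Under (12), $\mathcal P_{M_0}$ lies in some $\mathcal N_{\mu_i}(\eta(\mu_i))$, so the rule has stopped. ∎

### A.10 Proof of Theorem 4

For every disturbance sequence, $w_t\in[0,3/4]$ and $y_t>0$.

*Statement 1.* The hypothesis implies that $d_t>0$ almost surely. Dividing the two equations in (2) gives
$$y_t=2a\,w_t\prod_{s<t}\frac{1.05}{d_s}.$$
By the strong law of large numbers, the product tends to zero. Its supremum over $t$ is therefore almost surely finite, and it does not depend on $a$. So $\mathrm P_\mu[\sup_ty_t\le1]\to1$ as $a\downarrow0$. The claim follows because $[0,3/4]\times[0,1]\subseteq Z_{-1/4}$. For the uniform law, $\mathrm E\ln d=\ln3-1>\ln1.05$.

*Statement 2.* Fix $\zeta\in(0,1)$, and choose $\theta\in(0,1)$ with $\ln3+\zeta\ln\theta<0$. The law
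$$\nu=(1-\zeta)\mu+\zeta\,\mathrm{Unif}[0,\theta]$$
has support $\mathbb D$ and satisfies $\mathrm E_\nu\ln d\in[-\infty,0)$.

Under $\nu$, the bound $w_t\le\prod_{s<t}d_s$ shows that $\sum_tw_t<\infty$ almost surely. Hence $\prod_t(1-w_t)>0$, and
$$y_t=a\,(1.05)^t\prod_{s<t}(1-w_s)\to\infty .$$
Thus $V_{Z,\nu}(x^a)=0$, and soundness forces $\mathrm P_\nu[L_M(x^a)>0]\le\delta$.

The laws of $M$ samples under $\mu$ and $\nu$ differ by at most $M\zeta$ in total variation. Consequently,
$$\mathrm P_\mu[L_M(x^a)>0]\le\delta+M\zeta .$$
Let $\zeta\downarrow0$. Finally, if $\mu$ has a density that is bounded and bounded away from zero, then so does $\nu$. This proves the last assertion. ∎
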